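\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\drm}{\mathrm{d}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dec}{dec}
\DeclareMathOperator{\ham}{ham}

\title{Optimal weight compression and minimax rate of deep networks\\ under layerwise eigenvalue decay}
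\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The hidden layers of a wide network often have quickly decaying spectra, and it is natural to ask how much information such a network contains.
Suppose that the $j$-th eigenvalue of the kernel of each hidden layer is $O(j^{-1/s})$, where $0<s<1$.
Selecting nodes by their degrees of freedom gives an $\eps$-approximation with about $\eps^{-4s}$ weights, and the learning rate $n^{-1/(1+2s)}$.
In this paper, we determine the optimal exponent.
For every Lipschitz activation function, $O(\eps^{-2\beta})$ weights and $O(\eps^{-2\beta})$ bits suffice without changing the depth, where $\beta=2s-s^2$.
For ReLU networks with at least two hidden layers, we prove that this number of bits is necessary.
The lower bound holds for the uniform distribution in every input dimension above an explicit constant depending on $s$.
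In that setting the minimax rate of regression is exactly $n^{-1/(1+\beta)}$, which is faster than both $n^{-1/(1+2s)}$ and the norm-based rate $n^{-1/2}$.
A sparsity-penalized least squares estimator attains it up to a logarithmic factor, with no knowledge of $s$ or of the input distribution.
If the layers have different exponents $s_\ell$, the same results hold with $\beta=\max_\ell(s_\ell+s_{\ell+1}-s_\ell s_{\ell+1})$.
\end{abstract}

\section{Introduction}

Deep networks are trained with very many parameters, and most of these can often be removed afterwards at little cost in accuracy.
A theory of this redundancy should say how small a network can be made, and how many samples are needed to learn it.

One approach uses only the norms of the weights.
Rademacher complexity bounds give the rate $n^{-1/2}$ for networks of any width \citep{NeyshaburEtAl15,GolowichEtAl18}, and \citet{NakhlehNowak26} have recently treated a broad family of activation functions in this way.
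The corresponding compression result is due to \citet{BarronKlusowski18}, who sample paths of a ReLU network and reach accuracy $\eps$ with $O(\eps^{-2})$ weights.
\citet{AroraEtAl18} derive generalization bounds from compression under noise stability conditions.
The exponents of $n$ and $\eps$ in these bounds do not improve when the hidden layers have decaying spectra, although power-law spectra are observed in trained networks \citep{GuthEtAl24}.

A second approach uses the spectra.
\citet{Suzuki17,Suzuki18} describes a network of arbitrary width by nested integrals and attaches a kernel to every hidden layer.
By the quadrature theorem of \citet{Bach17}, each layer can be reduced to roughly as many nodes as its kernel has degrees of freedom.
If the eigenvalues are $O(j^{-1/s})$, then about $\eps^{-2s}$ nodes per layer give accuracy $\eps$.
The reduced network has about $\eps^{-4s}$ weights, and least squares over such networks has the rate $n^{-1/(1+2s)}$ up to logarithms.
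This was proved for scale invariant activation functions.
\citet{TeradaHirose19} obtained the same rate for all Lipschitz activation functions, by placing the quadrature weights outside the activation and bounding the error node by node.
Layerwise spectra are also the basis of spectral pruning \citep{SuzukiEtAl20a} and of generalization bounds for compressible networks with bounded Frobenius norms \citep{SuzukiEtAl20b}.

With one hidden layer, this analysis recovers the optimal rate $n^{-1/(1+s)}$ of kernel methods \citep{Suzuki17}.
With two or more hidden layers, $s$ is replaced by $2s$, since the weights between two layers are counted by the product of their widths.
As far as we know, it has not been determined how much of this loss is real.
For $s>1/2$ the resulting rate is even slower than $n^{-1/2}$.
We therefore ask: ``How many weights, bits and samples does a deep network with given layerwise spectra require?''

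In this paper, we show that the three answers are governed by the exponent
\begin{equation}\label{eq:beta}
\beta=\max_{1\le \ell<L}\,(s_\ell+s_{\ell+1}-s_\ell s_{\ell+1}),
\end{equation}
where $L\ge2$ is the number of hidden layers and $s_\ell$ is the decay exponent of the $\ell$-th one.
For any Lipschitz activation function, accuracy $\eps$ is attained with $O(\eps^{-2\beta})$ weights and bits.
Our compressed network has the same order of width as the earlier ones, but most of its nodes are computed coarsely from few inputs.
The resulting bias is removed by a smaller number of accurate nodes.
For ReLU and a sufficiently large fixed input dimension, we prove a matching lower bound, and the minimax rate is $n^{-1/(1+\beta)}$.
Both bounds also apply to ordinary finite ReLU networks with bounded Frobenius norms.

The paper has the following structure.
Section~\ref{sec:2} describes the model.
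Section~\ref{sec:3} states the assumptions, the compression bound and its converse.
Section~\ref{sec:4} gives the minimax rate and compares it with the known rates.
The proofs are in the appendices.

\section{Preliminaries}\label{sec:2}

Let $P$ be a probability distribution on $[0,1]^d$.
We write $\|\cdot\|$ for the norm of $L_2(P)$ and $\dist$ for the associated distance.
In the regression problem we observe
\[
Y_i=f^o(X_i)+\xi_i\quad(i=1,\dots,n),
\]
where $X_i\sim P$ and $\xi_i\sim N(0,\sigma^2)$ are all independent and $\sigma>0$.

We use the integral representation of \citet{Suzuki18}, with the hidden layers numbered from $1$ to $L$, where $L\ge 2$.
The nodes of the $\ell$-th hidden layer form a probability space $(\Tcal_\ell,Q_\ell)$, and $\Tcal_{L+1}=\{1\}$.
Given an activation function $\eta$ and measurable parameters $w,h_\ell,b_\ell$, define the pre-activations by
\begin{equation}\label{eq:model}
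\begin{aligned}
F_1(x,\tau)&=w(\tau)^Tx+b_1(\tau)&&(\tau\in\Tcal_1),\\
F_{\ell+1}(x,\tau)&=\int h_\ell(\tau,v)\,\eta(F_\ell(x,v))\,\drm Q_\ell(v)+b_{\ell+1}(\tau)&&(\tau\in\Tcal_{\ell+1}).
\end{aligned}
\end{equation}
The output is $f^o=F_{L+1}(\cdot,1)$.
A finite network corresponds to finite sets $\Tcal_\ell$.

For a square integrable family $(\psi_v)_{v\in\Tcal}$ in $L_2(P)$, indexed by a probability space $(\Tcal,Q)$, put
\[
\Sigma=\int\psi_v\otimes\psi_v\,\drm Q(v).
\]
This is the integral operator with kernel $\int\psi_v(x)\psi_v(x')\,\drm Q(v)$.
Its eigenvalues $\mu_1\ge\mu_2\ge\cdots$, padded with zeros, are called the eigenvalues of the family.
The variational characterization of principal components reads
\begin{equation}\label{eq:pca}
\sum_{j>K}\mu_j=\min_{\dim V\le K}\int\dist(\psi_v,V)^2\,\drm Q(v).
\end{equation}
We denote by $\mu_j^{(\ell)}$ the eigenvalues of the family $\eta(F_\ell(\cdot,v))$ under $Q_\ell$.
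Note that the kernels depend on the unknown network, so they are not available to an estimator.

\section{Compression error bound for the integral representation}\label{sec:3}

We begin with a tool for selecting nodes.
It is a version of Proposition~1 of \citet{Bach17} without the logarithmic factor.
Its proof uses the lower barrier of \citet{BatsonEtAl12}; see \citet{SrivastavaVershynin13} and \citet{BartelEtAl23} for related uses of that method with unweighted vectors.

\begin{proposition}\label{prop:select}
Let $(\psi_v)$ be a square integrable family on $(\Tcal,Q)$, let $K\ge1$ be an integer, and let $\lambda>0$.
Suppose that $\int\dist(\psi_v,V)^2\,\drm Q(v)\le K\lambda$ for some subspace $V$ of dimension at most $K$.
Then there are $v_1,\dots,v_{12K}\in\Tcal$ with the following property.
For every $h$ with $\|h\|_{L_2(Q)}\le1$, there is $c\in\Rb^{12K}$ such that
\[
\Bigl\|\int h(v)\psi_v\,\drm Q(v)-\sum_{j=1}^{12K}c_j\psi_{v_j}\Bigr\|\le\sqrt\lambda,\qquad
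\|c\|_2^2\le\frac1{2K},\qquad \|c\|_1\le\sqrt6 .
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:select}.
\end{proof}

Fix $R,a>0$ and $s_1,\dots,s_L\in(0,1)$.
We work under the following assumptions.

\begin{assumption}\label{as:1}
For all $\ell$ and $\tau$, we have $\|w(\tau)\|_2\le R$, $\|h_\ell(\tau,\cdot)\|_{L_2(Q_\ell)}\le R$ and $|b_\ell(\tau)|\le R$.
\end{assumption}
\begin{assumption}\label{as:2}
The function $\eta:\Rb\to\Rb$ is $1$-Lipschitz.
\end{assumption}
\begin{assumption}\label{as:3}
For $\ell=1,\dots,L$ and $j\ge1$, we have $\mu_j^{(\ell)}\le a\,j^{-1/s_\ell}$.
\end{assumption}

Up to the normalization of constants, these are the conditions under which \citet{TeradaHirose19} obtain the rate $n^{-1/(1+2s)}$.
Let $\Mcal(P)$ be the set of all functions $f^o$ of the form \eqref{eq:model} that satisfy them, for the given $\eta$.
In what follows, a network is a finite feedforward network with an affine output layer, and its parameters are its weights and biases.
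Recall the definition \eqref{eq:beta} of $\beta$, and note that $\max_\ell s_\ell<\beta<1$.

\begin{theorem}[Compression bound]\label{thm:upper}
There is a constant $C$, depending only on $L,R,a$ and $s_1,\dots,s_L$, with the following property.
For every $P$ and $\eps\in(0,1]$, there is a finite set $\Ncal_\eps$ of networks with activation function $\eta$ and $L$ hidden layers such that:
\begin{enumerate}
\item[(i)] every $f^o\in\Mcal(P)$ satisfies $\|f^o-f^\ast\|\le\eps$ for some $f^\ast\in\Ncal_\eps$;
\item[(ii)] every network in $\Ncal_\eps$ has at most $C\eps^{-2s_\ell}$ nodes in its $\ell$-th hidden layer and at most
$C(\eps^{-2\beta}+d\,\eps^{-2s_1})$ nonzero parameters, all in $[-5R,5R]$;
\item[(iii)] $\log|\Ncal_\eps|\le C\{\eps^{-2\beta}+d\,\eps^{-2s_1}\log(2d/\eps)\}$.
\end{enumerate}
In particular, for fixed $d$, the number of nonzero parameters and $\log|\Ncal_\eps|$ are $O(\eps^{-2\beta})$.
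\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

To see where the saving comes from, consider a layer with exponent $r$ that reads from a layer with exponent $s$.
Earlier constructions keep $K\approx\eps^{-2r}$ nodes of the upper layer and compute each of them to accuracy $\eps$, which takes $\eps^{-2s}$ inputs per node.
However, Proposition~\ref{prop:select} only requires a typical node to lie within $\sqrt K\eps\approx\eps^{1-r}$ of a $K$-dimensional space.
We may thus perturb every node by $\eps^{1-r}$ before selecting, and still keep only $O(K)$ nodes.
Each of these needs $\eps^{-2s(1-r)}$ inputs, which makes
\[
\eps^{-2r}\cdot\eps^{-2s(1-r)}=\eps^{-2(r+s-rs)}
\]
weights in total.
The perturbation causes a bias of order $\eps^{1-r}$.
We remove it by a telescoping sum of increasingly accurate versions of the nodes.
The term of size $\delta$ needs about $(\delta/\eps)^2$ nodes with $\delta^{-2s}$ inputs each.
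As $s<1$, these costs decrease geometrically with $\delta$.

Telescoping of this kind is the principle of multilevel Monte Carlo \citep{Heinrich01,Giles08}.
It also occurs in entropy bounds for convex hulls \citep{CarlEtAl99}, and in the norm-based analysis of one hidden layer by \citet{DanielyGranot24}.
Here the spectrum of the upper layer determines where the sum starts, and the selected nodes are shared by the whole next layer.
This sharing keeps the exponent from growing with the depth.
Like \citet{TeradaHirose19}, we control the $L_2(P)$ error of each node separately and never move a factor through $\eta$, so no scale invariance is needed.

Next, we show that $\beta$ cannot be improved.
Fix an index $\ell$ attaining the maximum in \eqref{eq:beta}, put $s=s_\ell$ and $r=s_{\ell+1}$, and define
\begin{equation}\label{eq:d0}
p=\min\Bigl\{k\text{ odd}:k\ge\frac{3s}{1-s}\Bigr\},\qquad
q=\Bigl\lceil\max\Bigl\{4,\frac1s\Bigr\}\frac{r}{1-r}\Bigr\rceil,\qquad d_0=p+q .
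\end{equation}

\begin{assumption}[for lower bounds only]\label{as:4}
The activation function is $\eta(u)=u_+=\max\{u,0\}$, the distribution $P$ is uniform on $[0,1]^d$, and $d\ge d_0$.
\end{assumption}

From here on, except in Appendix~\ref{app:upper}, constants may also depend on $d,\eta(0)$ and $\sigma$.
This includes the constants hidden in $\lesssim$ and $\asymp$.
We write $\ham(\Theta,\Theta')$ for the fraction of coordinates in which two sign vectors differ.
All our lower bounds follow from one construction.

\begin{proposition}\label{prop:family}
Let Assumption~\ref{as:4} hold, and put $\nu=p/\{2s(1-r)\}$.
For every integer $N\ge1$, there are a number $\eps_N\asymp N^{-\nu}$, an integer $D_N\asymp\eps_N^{-2\beta}$,
functions $f_\Theta\in\Mcal(P)$ with finitely many nodes indexed by $\Theta\in\{\pm1\}^{D_N}$,
and a measurable map $\dec:L_2(P)\to\{\pm1\}^{D_N}$, such that
\begin{align}
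\ham(\dec(f),\Theta)&\le\frac18+C\,\frac{\|f-f_\Theta\|^2}{\eps_N^2}&&\text{for all $f$ and $\Theta$},\label{eq:decode}\\
\Eb\|f_\Theta-\Eb f_\Theta\|^2&\le C\eps_N^2&&\text{for uniformly distributed $\Theta$}.\label{eq:variance}
\end{align}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:family}.
\end{proof}

Each node of the upper layer in this construction multiplies a gate, which depends on $q$ coordinates, by an amplitude, which depends on $p$ other coordinates.
A second layer is also used to vary amplitudes by \citet{Maiale26}, for the approximation of H\"older functions.
In our case the gates and the amplitudes are both made small, so that the two layers satisfy Assumption~\ref{as:3}.

\begin{theorem}[Optimality of the compression bound]\label{thm:lower}
Let Assumption~\ref{as:4} hold, and let $\eps$ be sufficiently small.
\begin{enumerate}
\item[(i)] The logarithm of the $\eps$-covering number of $\Mcal(P)$ in $L_2(P)$ is $\asymp\eps^{-2\beta}$.
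\item[(ii)] Fix a depth $L'$, a number $k>0$ and a $1$-Lipschitz activation function.
Suppose that every $f^o\in\Mcal(P)$ is within $\eps$ of a network with this activation function, $L'$ hidden layers, and at most $S$ nonzero parameters bounded by $\eps^{-k}$.
Then $S\ge c\,\eps^{-2\beta}/\log(1/\eps)$, where $c>0$ does not depend on $\eps$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

Some condition on $d$ is needed.
For example, if $d=1$, then $\Mcal(P)$ is a bounded class of uniformly Lipschitz functions.
Its metric entropy is then $O(1/\eps)$, which is smaller than $\eps^{-2\beta}$ when $\beta>1/2$.

\section{Minimax convergence rate under eigenvalue decay}\label{sec:4}

The functions in $\Mcal(P)$ are bounded by a constant $R_\infty$ that depends only on $L,R,d$ and $\eta(0)$.
Indeed, $|F_1|\le R(\sqrt d+1)$ and $\sup|F_{\ell+1}|\le R(\sup|F_\ell|+|\eta(0)|+1)$.
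The outputs of the networks in our estimators are clipped to $[-R_\infty,R_\infty]$, which does not increase their distance to $f^o$.

We need two standard lemmas.
The second is a form of the complexity regularization bound of \citet{Barron91}.

\begin{lemma}\label{lem:round}
Consider networks with a $1$-Lipschitz activation function $\eta$, $L'$ hidden layers, and at most $S$ nonzero parameters, all bounded by $W\ge1$.
Put $M=(S+d+1)W+|\eta(0)|$.
Rounding every parameter towards zero to a multiple of $\delta$ changes the output by at most $(L'+1)M^{L'+1}\delta$ on $[0,1]^d$.
The rounded networks compute at most $\{(L'+1)(S+d+1)^2(2W/\delta+1)\}^S$ functions.
\end{lemma}

\begin{lemma}\label{lem:oracle}
Let $f^o$ and the members of a finite family $(f_\alpha)$ be bounded by $R_\infty$.
Let $\sum_\alpha e^{-\pi_\alpha}\le1$ and $\kappa=8\max\{\sigma^2,R_\infty^2\}$.
If $\hat\alpha$ minimizes $\sum_i\{Y_i-f_\alpha(X_i)\}^2+\kappa\pi_\alpha$, then
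\[
\Eb\|f_{\hat\alpha}-f^o\|^2\le2\min_\alpha\Bigl\{\|f_\alpha-f^o\|^2+\frac{\kappa\pi_\alpha}{n}\Bigr\}.
\]
\end{lemma}
\begin{proof}
Both lemmas are proved in Appendix~\ref{app:standard}.
\end{proof}

For $1\le S\le n$, let $\Fcal_{n,S}$ be the set of clipped networks with $L$ hidden layers and at most $S$ nonzero parameters, each of which is a multiple of $n^{-(L+2)}$ in $[-5R,5R]$.
Define the sparsity-penalized estimator by
\begin{equation}\label{eq:estimator}
(\hat S,\hat f)\in\mathop{\arg\min}_{1\le S\le n,\ f\in\Fcal_{n,S}}\ \sum_{i=1}^n\{Y_i-f(X_i)\}^2+C_0S\log n,
\end{equation}
where $C_0$ is a sufficiently large constant depending only on $L,R,d,\eta(0)$ and $\sigma$.
This estimator does not use $P$, $a$ or $s_1,\dots,s_L$.

\begin{theorem}[Minimax rate]\label{thm:main}
Let $n\ge2$, and let $\mathfrak R_n(P)=\inf_{\tilde f}\sup_{f^o\in\Mcal(P)}\Eb\|\tilde f-f^o\|^2$, where the infimum is over all estimators, which may depend on $P$.
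\begin{enumerate}
\item[(i)] For every $1$-Lipschitz $\eta$ and every $P$, we have $\mathfrak R_n(P)\le Cn^{-1/(1+\beta)}$.
\item[(ii)] For every $1$-Lipschitz $\eta$ and every $P$, the estimator \eqref{eq:estimator} satisfies
\[
\sup_{f^o\in\Mcal(P)}\Eb\|\hat f-f^o\|^2\le C\Bigl(\frac{\log n}{n}\Bigr)^{1/(1+\beta)} .
\]
\item[(iii)] Under Assumption~\ref{as:4}, we have $\mathfrak R_n(P)\ge c\,n^{-1/(1+\beta)}$.
\end{enumerate}
The constants $C,c>0$ do not depend on $n$ or $P$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Let us compare this with the known rates when $s_1=\dots=s_L=s$, ignoring logarithms.
The bound of \citet{Suzuki18} and \citet{TeradaHirose19}, the norm-based bound, and Theorem~\ref{thm:main} give
\[
n^{-\frac1{1+2s}},\qquad n^{-\frac12},\qquad\text{and}\qquad n^{-\frac1{1+2s-s^2}},
\]
respectively.
Since $2s-s^2<\min\{2s,1\}$, the last rate is strictly the fastest for every $s\in(0,1)$.
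For $s=1/3$, the rate improves from $n^{-3/5}$ to $n^{-9/14}$, and this is optimal for ReLU when $d\ge5$.
For $s=1/2$, it improves from $n^{-1/2}$ to $n^{-4/7}$, and this is optimal for ReLU when $d\ge7$.
On the other hand, $2s-s^2>s$.
Thus the kernel rate $n^{-1/(1+s)}$, which would be available if the kernel of the last hidden layer were known, cannot be reached.

Finally, we state the results for finite networks in their usual parametrization.
Let $z_0=x$, let $z_\ell=(W^{(\ell)}z_{\ell-1}+b^{(\ell)})_+$ for $\ell=1,\dots,L$, and let $f=W^{(L+1)}z_L+b^{(L+1)}$.
Denote by $\Wcal(P)$ the set of such functions, with arbitrary widths, for which
$\|W^{(\ell)}\|_F^2+\|b^{(\ell)}\|_2^2\le R^2$ in every layer, and the $j$-th eigenvalue of $\Eb[z_\ell(X)z_\ell(X)^T]$ is at most $aj^{-1/s_\ell}$ for $\ell=1,\dots,L$.

\begin{corollary}\label{cor:frob}
For ReLU, Theorems~\ref{thm:upper}, \ref{thm:lower} and~\ref{thm:main} hold with $\Wcal(P)$ in place of $\Mcal(P)$, and with $5\max\{1,R^2\}$ in place of $5R$.
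\end{corollary}
\begin{proof}
See Appendix~\ref{app:frob}.
\end{proof}

\section{Conclusion}

We have determined the exponent that governs compression and learning of deep networks under layerwise eigenvalue decay.
Two adjacent layers contribute $s_\ell+s_{\ell+1}-s_\ell s_{\ell+1}$, which is smaller than the sum obtained by multiplying their degrees of freedom.
The upper bounds hold for all Lipschitz activation functions and all input distributions.
For ReLU and uniform inputs with $d\ge d_0$, the metric entropy and the minimax risk are determined up to constants, and the number of weights up to a logarithmic factor.
We have not determined the exponent for $d<d_0$ or for a particular differentiable activation function, where it may be smaller.
Our constants may grow exponentially with the depth, and we do not claim that the estimators can be computed efficiently.

\appendix

\section{Proof of Proposition~\ref{prop:select}}\label{app:select}

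Let $\Sigma=\int\psi_v\otimes\psi_v\,\drm Q(v)$.
Call a bounded positive operator $B$ \emph{admissible} if it has a bounded inverse and $\tr(\Sigma B^{-1})\le1$.
By \eqref{eq:pca},
\[
\tr\{\Sigma(\Sigma+\lambda I)^{-1}\}\le K+\frac1\lambda\sum_{j>K}\mu_j\le2K .
\]
Hence $B_0=2K(\Sigma+\lambda I)$ is admissible.

We claim that, for every admissible $B$, there is $v$ such that $B-\Sigma/3+\psi_v\otimes\psi_v$ is admissible.
Let $y_i\ge0$ be the eigenvalues of $B^{-1/2}\Sigma B^{-1/2}$, so that $\sum_iy_i\le1$.
Then $B-\Sigma/3\succeq2B/3$, and $Z=(B-\Sigma/3)^{-1}$ exists.
With $z_i=y_i/(1-y_i/3)$, we have
\[
\tr(\Sigma Z)=\sum_iz_i\le\frac32,\qquad
\tr(\Sigma Z\Sigma Z)=\sum_iz_i^2,\qquad
\Delta:=\sum_i(z_i-y_i)=\frac13\sum_iy_iz_i\le\frac13\sum_iz_i^2 .
\]
It follows that
\[
\int\bigl\{\langle\psi_v,Z\Sigma Z\psi_v\rangle-\Delta(1+\langle\psi_v,Z\psi_v\rangle)\bigr\}\,\drm Q(v)
\ge\sum_iz_i^2-\frac52\Delta\ge0 .
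\]
Choose $v$ at which the integrand is nonnegative.
The Sherman--Morrison formula gives
\[
\tr\{\Sigma(B-\Sigma/3+\psi_v\otimes\psi_v)^{-1}\}
=\sum_iz_i-\frac{\langle\psi_v,Z\Sigma Z\psi_v\rangle}{1+\langle\psi_v,Z\psi_v\rangle}
\le\sum_iz_i-\Delta\le1,
\]
which proves the claim.

Apply the claim $12K$ times, starting from $B_0$.
The final operator is positive, and therefore
\[
\Sigma\preceq\lambda I+\frac1{2K}\sum_{j=1}^{12K}\psi_{v_j}\otimes\psi_{v_j}.
\]
The left side is $U_1U_1^\ast$ for $U_1h=\int h(v)\psi_v\,\drm Q(v)$.
The right side is $U_2U_2^\ast$ for the operator $U_2(\gamma,g)=(2K)^{-1/2}\sum_j\gamma_j\psi_{v_j}+\sqrt\lambda\,g$ on $\Rb^{12K}\oplus L_2(P)$.
By the lemma of \citet{Douglas66}, $U_1U_1^\ast\preceq U_2U_2^\ast$ implies that $U_1=U_2U_3$ for a contraction $U_3$.
Thus $U_1h=U_2(\gamma,g)$ with $\|\gamma\|_2^2+\|g\|^2\le1$, and we take $c=\gamma/\sqrt{2K}$.
The bound on $\|c\|_1$ follows from the Cauchy--Schwarz inequality. \qed

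\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

In this appendix, constants depend only on $L,R,a$ and $s_1,\dots,s_L$.
Fix an integer $T\ge0$ and a representation of $f^o\in\Mcal(P)$.
Put
\[
\Gcal_\ell=\Bigl\{\int h(v)\,\eta(F_\ell(\cdot,v))\,\drm Q_\ell(v)+b:\ \|h\|_{L_2(Q_\ell)}\le R,\ |b|\le R\Bigr\}.
\]
Then $F_{\ell+1}(\cdot,\tau)\in\Gcal_\ell$ for every $\tau$, and $f^o\in\Gcal_L$.
Since $\mu_1^{(\ell)}\le a$, every $g\in\Gcal_\ell$ satisfies $\|g\|\le R_2:=R(1+\sqrt a)$.
For a finite list $\Pi$ of functions, write
\[
E(\Pi)=\Bigl\{b+\sum_{\psi\in\Pi}c_\psi\psi:\ |b|\le R,\ |c_\psi|\le5R\Bigr\}.
\]
By induction on $\ell$, we construct lists $\Pi_{\ell,0},\dots,\Pi_{\ell,T}$ of node outputs such that
\begin{equation}\label{eq:induction}
|\Pi_{\ell,t}|\le A_\ell4^{ts_\ell}\quad\text{and}\quad
\sup_{g\in\Gcal_\ell}\dist(g,E(\Pi_{\ell,t}))\le A_\ell2^{-t}\qquad(t=0,\dots,T),
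\end{equation}
where $A_\ell\ge1$ is a constant.
We will use the following consequence of Assumption~\ref{as:3}.
If $K=\lceil4^{ts_\ell}\rceil$, then
\begin{equation}\label{eq:tail}
\sum_{j>K}\mu_j^{(\ell)}\le\frac{as_\ell}{1-s_\ell}K^{1-1/s_\ell}\lesssim K4^{-t}.
\end{equation}

\medskip
\noindent{\bf Step 1} (the first hidden layer):
For each $t$, apply Proposition~\ref{prop:select} to the family $\eta(F_1(\cdot,v))$, with $K=\lceil4^{ts_1}\rceil$ and $\lambda=C4^{-t}$.
Its hypothesis holds by \eqref{eq:pca} and \eqref{eq:tail}.
Round the $d+1$ parameters of every selected node towards zero to multiples of $2^{-T}/(d+1)$, and let $\Pi_{1,t}$ be the list of the rounded nodes.
Rounding changes each node output by at most $2^{-T}$, and the coefficients have $\ell_1$-norm at most $\sqrt6R$.
Hence \eqref{eq:induction} holds for $\ell=1$.

These lists contain $O(4^{Ts_1})$ nodes in total.
As $f^o$ varies, the logarithm of the number of possible collections $(\Pi_{1,t})_{t\le T}$ is at most
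\begin{equation}\label{eq:count1}
Cd\,4^{Ts_1}\{T+\log(2d)\}.
\end{equation}

\medskip
\noindent{\bf Step 2} (finite nets of pre-activations):
Suppose that \eqref{eq:induction} holds for $\ell$, and write $A=A_\ell$ and $E_u=E(\Pi_{\ell,u})$.
We construct finite sets $\Ccal_{\ell,u}\subset E_u$, depending on $f^o$ only through the lists $(\Pi_{\ell,u})_{u\le T}$, such that
\begin{equation}\label{eq:nets}
\sup_{g\in\Gcal_\ell}\dist(g,\Ccal_{\ell,u})\le3A2^{-u}\quad\text{and}\quad
\log(1+|\Ccal_{\ell,u}|)\lesssim4^{us_\ell}\qquad(u=0,\dots,T).
\end{equation}
The argument is the classical one for approximation sets \citep{Lorentz66}.
Let
\[
\Kcal=\{g\in L_2(P):\ \|g\|\le R_2,\ \dist(g,E_u)\le A2^{-u}\text{ for all }u\le T\}.
\]
This set contains $\Gcal_\ell$ and is determined by the lists.
By a fixed rule, choose a maximal $A2^{-u}$-separated subset $\Ccal_{\ell,u}$ of $\{e\in E_u:\dist(e,\Kcal)<2A2^{-u}\}$, together with a coefficient vector for each of its elements.
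Every $g\in\Kcal$ is then within $3A2^{-u}$ of $\Ccal_{\ell,u}$.

For $u\ge1$, each element of $\Ccal_{\ell,u}$ is within $8A2^{-u}$ of an element of $\Ccal_{\ell,u-1}$, which we call its parent.
Elements with a common parent are $A2^{-u}$-separated, have mutual distances at most $16A2^{-u}$, and lie in a space of dimension at most $|\Pi_{\ell,u}|+1$.
Comparing volumes, we obtain
\[
|\Ccal_{\ell,u}|\le33^{|\Pi_{\ell,u}|+1}\,|\Ccal_{\ell,u-1}|.
\]
Similarly, $|\Ccal_{\ell,0}|\le(5+2R_2)^{|\Pi_{\ell,0}|+1}$.
Since $s_\ell>0$, summing the logarithms proves \eqref{eq:nets}.

\medskip
\noindent{\bf Step 3} (the next hidden layer):
Let $\ell<L$, and write $s=s_\ell$, $r=s_{\ell+1}$ and $A=A_\ell$.
For $v\in\Tcal_{\ell+1}$, let $g_v^u$ be the element of $\Ccal_{\ell,u}$ nearest to $F_{\ell+1}(\cdot,v)$.
Ties are broken by a fixed order, so $g_v^u$ is measurable in $v$.
By \eqref{eq:nets} and Assumption~\ref{as:2},
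\begin{equation}\label{eq:nodewise}
\|\eta(g_v^u)-\eta(F_{\ell+1}(\cdot,v))\|\le3A2^{-u}\qquad\text{for all $v$ and $u$}.
\end{equation}
Fix $t\le T$ and put $u_0=\lceil(1-r)t\rceil\le t$.
Define
\[
\psi_v^{u_0}=\eta(g_v^{u_0}),\qquad
\psi_v^u=\eta(g_v^u)-\eta(g_v^{u-1})\quad(u_0<u\le t),
\]
so that $\sum_{u=u_0}^t\psi_v^u=\eta(g_v^t)$.
We apply Proposition~\ref{prop:select} to each family $(\psi_v^u)_v$ under $Q_{\ell+1}$, with parameters $K_u,\lambda_u$ chosen as follows.

For $u=u_0$, take $K_{u_0}=\lceil4^{rt}\rceil$, and let $V$ attain the minimum in \eqref{eq:pca} for the $(\ell+1)$-th layer of $f^o$ and $K=K_{u_0}$.
By \eqref{eq:tail}, \eqref{eq:nodewise} and $4^{-u_0}\le4^{rt}4^{-t}$,
\[
\int\dist(\psi_v^{u_0},V)^2\,\drm Q_{\ell+1}(v)\le2\sum_{j>K_{u_0}}\mu_j^{(\ell+1)}+18A^24^{-u_0}\lesssim K_{u_0}4^{-t}.
\]
Thus we can take $\lambda_{u_0}=C4^{-t}$.

For $u>u_0$, we have $\|\psi_v^u\|\le9A2^{-u}$ by \eqref{eq:nodewise}.
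We take $V=\{0\}$ and
\[
K_u=\bigl\lceil4^{t-u}\,2^{(1-s)(u-u_0)}\bigr\rceil,\qquad
\lambda_u=81A^2\,4^{-t}\,2^{-(1-s)(u-u_0)} .
\]
Then $K_u\lambda_u\ge81A^24^{-u}$, as required.

The quantities inside the ceilings are at least one, and $t-u_0\le rt$.
Therefore
\begin{equation}\label{eq:levels}
K_u\le2\cdot4^{rt}\,2^{-(1+s)(u-u_0)}\quad(u_0\le u\le t),\qquad
\sum_{u=u_0}^t\sqrt{\lambda_u}\lesssim2^{-t}.
\end{equation}
For $u_0\le u\le t$, let $\Dcal_{t,u}\subset\Ccal_{\ell,u}$ consist of the functions $g_v^u$ for which $v$ was selected at level $u$ or at level $u+1$.
There is no selection at level $t+1$.
By \eqref{eq:levels},
\[
|\Dcal_{t,u}|\le n_{t,u}:=48\cdot4^{rt}\,2^{-(1+s)(u-u_0)} .
\]
Let $\Pi_{\ell+1,t}$ have one entry $\eta(g)$ for each pair $(u,g)$ with $g\in\Dcal_{t,u}$.
Its length is at most $\sum_un_{t,u}\lesssim4^{rt}$.

Consider an element of $\Gcal_{\ell+1}$ with weight function $h$ and bias $b$.
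By \eqref{eq:nodewise}, it is within $3AR2^{-t}$ of
\[
b+\sum_{u=u_0}^t\int h(v)\psi_v^u\,\drm Q_{\ell+1}(v).
\]
Replace each integral by the finite sum from Proposition~\ref{prop:select}.
The additional error is at most $R\sum_u\sqrt{\lambda_u}\lesssim2^{-t}$.
Each entry of $\Pi_{\ell+1,t}$ receives coefficients from at most two levels, so its total coefficient has absolute value at most $2\sqrt6R\le5R$.
This proves \eqref{eq:induction} for $\ell+1$.

\medskip
\noindent{\bf Step 4} (counting weights and networks):
Since $u_0\le(1-r)t+1$, the numbers in Step~3 satisfy
\begin{equation}\label{eq:cost}
\sum_{t=0}^T\sum_{u=u_0}^tn_{t,u}4^{us}
\le48\sum_{t=0}^T4^{rt+su_0}\sum_{k\ge0}2^{-(1-s)k}
\lesssim\sum_{t=0}^T4^{(r+s-rs)t}\lesssim4^{\beta T}.
\end{equation}
Choose the smallest $T\ge0$ with $3A_L2^{-T}\le\eps$.
By Step~2 for $\ell=L$, there is $f^\ast\in\Ccal_{L,T}$ with $\|f^o-f^\ast\|\le\eps$.
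It is computed by a network whose $\ell$-th hidden layer is the concatenation of $\Pi_{\ell,0},\dots,\Pi_{\ell,T}$.
This layer has $O(4^{Ts_\ell})$ nodes.

A node with pre-activation in $\Ccal_{\ell,u}$ has at most $|\Pi_{\ell,u}|+1\lesssim4^{us_\ell}$ nonzero parameters.
By \eqref{eq:cost}, each hidden layer after the first has $O(4^{\beta T})$ nonzero parameters.
The first hidden layer has $O(d4^{Ts_1})$ of them, and the output has $O(4^{Ts_L})$.
All parameters lie in $[-5R,5R]$.

Let $\Ncal_\eps$ be the set of networks obtained as $f^o$ varies.
Properties (i) and (ii) have just been shown.
Given the lists of layer $\ell$, the sets $\Ccal_{\ell,u}$ are fixed, and the lists of layer $\ell+1$ are determined by the subsets $\Dcal_{t,u}$.
The logarithm of the number of choices of these subsets is at most
\[
\sum_{t,u}n_{t,u}\log(1+|\Ccal_{\ell,u}|)\lesssim4^{\beta T},
\]
by \eqref{eq:nets} and \eqref{eq:cost}.
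The choice of $f^\ast$ adds $\log|\Ccal_{L,T}|\lesssim4^{Ts_L}$.
Together with \eqref{eq:count1} and $2^T\asymp1/\eps$, this gives (iii). \qed

\section{Proof of Proposition~\ref{prop:family}}\label{app:family}

\noindent{\bf Step 1} (two reductions):
It suffices to satisfy Assumptions~\ref{as:1} and~\ref{as:3} with some constants $R_0,a_0$ independent of $N$.
Indeed, for $\zeta\in(0,1]$, replace $w,h_k,b_k$ by $\zeta w,\zeta h_k,\zeta^kb_k$.
Since ReLU is homogeneous, this multiplies $F_k$ by $\zeta^k$.
The assumptions then hold with $\zeta R_0$ and $\zeta^2a_0$, and $f_\Theta$ is multiplied by $\zeta^{L+1}$.
A small fixed $\zeta$ gives the prescribed $R$ and $a$.
After rescaling the argument of $\dec$, only the constants in \eqref{eq:decode} and \eqref{eq:variance} change.

It also suffices to construct two hidden layers with exponents $s$ and $r$, to be placed at positions $\ell$ and $\ell+1$.
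Each earlier layer consists of $d$ nodes that copy $x_k=(x_k)_+$.
Each later layer consists of two nodes that carry $f_+$ and $(-f)_+$.
With uniform measures on their nodes, these layers have bounded weights, rank and trace, so they satisfy the assumptions.

Let $y\in[0,1]^p$ denote the first $p$ coordinates of $x$, and $z\in[0,1]^q$ the next $q$.
Our functions depend only on $(y,z)$.
Averaging over the other coordinates does not increase the distance to them, so we may assume that $d=p+q$.

\medskip
\noindent{\bf Step 2} (spectra of ridge functions):
Let $\psi_{\omega,b}(y)=(\omega^Ty-b)_+$, where $\|\omega\|_2=1$ and $|b|\le\sqrt p$.
Divide $[0,1]^p$ into $k^p$ equal cubes, and let $V_k$ be the space of functions that are affine on each cube.
Its dimension is $(p+1)k^p$.
The hyperplane $\omega^Ty=b$ meets $O(k^{p-1})$ cubes, and $|\psi_{\omega,b}|\le\sqrt p/k$ on these.
On every other cube, $\psi_{\omega,b}$ is affine.
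Hence
\begin{equation}\label{eq:width}
\dist(\psi_{\omega,b},V_k)^2\lesssim k^{-3}.
\end{equation}
For any probability measure on the pairs $(\omega,b)$, \eqref{eq:pca} now gives $\mu_{2(p+1)k^p}\lesssim k^{-p-3}$.
As $\mu_1$ is bounded and $\mu_j$ is nonincreasing, we obtain
\begin{equation}\label{eq:ridge}
\mu_j\lesssim j^{-1-3/p}\qquad(j\ge1),
\end{equation}
uniformly over the measure.
In one variable, the same argument gives $\mu_j\lesssim j^{-4}$.

\medskip
\noindent{\bf Step 3} (the amplitudes):
Fix a nonzero $\varphi\in C_c^\infty((0,1)^p)$ with $0\le\varphi\le1$.
Put $K=N^p$ and $\varphi_\alpha(y)=\varphi(Ny-\alpha)$ for $\alpha\in\{0,\dots,N-1\}^p$.
These functions have disjoint supports, and $\|\varphi_\alpha\|^2=\|\varphi\|^2/K$.
For $\theta\in\{\pm1\}^K$, let $u_\theta=\sum_\alpha\theta_\alpha\varphi_\alpha$, so that $|u_\theta|\le1$.

We represent $u_\theta$ by ridge functions using the Radon transform, as in \citet{OngieEtAl20} and \citet{MaoEtAl26}.
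Let $\mathcal Ru(\omega,b)$ be the integral of $u$ over the hyperplane $\omega^Ty=b$.
For odd $p$ and $u\in C_c^\infty((0,1)^p)$, the inversion formula and Taylor's formula give
\[
u(y)=c_p\int_{\mathbb S^{p-1}}(\partial_b^{p-1}\mathcal Ru)(\omega,\omega^Ty)\,\drm\omega
=c_p\int_{\mathbb S^{p-1}}\int_{-\sqrt p}^{\sqrt p}(\partial_b^{p+1}\mathcal Ru)(\omega,b)\,\psi_{\omega,b}(y)\,\drm b\,\drm\omega .
\]
By the Fourier slice theorem and Plancherel's theorem, the squared $L_2$-norm of $\partial_b^{p+1}\mathcal Ru$ is a constant multiple of $\int\|\xi\|_2^{p+3}|\hat u(\xi)|^2\drm\xi$.
This is the squared Sobolev seminorm of the integer order $(p+3)/2$, and it is $O(N^{p+3})$ for $u=u_\theta$.
Thus $u_\theta=\int h_\theta\psi_{\omega,b}\,\drm Q$, where $Q$ is uniform on the pairs $(\omega,b)$ and $\|h_\theta\|_{L_2(Q)}\lesssim N^{(p+3)/2}$.

Define $\delta>0$ by $2\cdot4^q\delta^2=\|\varphi\|^2/8$.
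By \eqref{eq:width}, Proposition~\ref{prop:select} applies with the space $V_{k}$, its dimension, and $\lambda=Ck^{-p-3}$.
The resulting error for $u_\theta$ is $O((N/k)^{(p+3)/2})$.
Taking $k$ to be a large constant multiple of $N$, we obtain $m_0\asymp K$ ridge functions $\psi_1,\dots,\psi_{m_0}$, and for every $\theta$ a function
\begin{equation}\label{eq:amplitude}
\tilde u_\theta=\sum_{j=1}^{m_0}c_j\psi_j\quad\text{with}\quad
\|\tilde u_\theta-u_\theta\|\le\delta,\qquad m_0\|c\|_2^2\lesssim N^{p+3}.
\end{equation}

Set
\[
\rho=K^{-1/(2s)},\qquad\gamma=\rho N^{(p+3)/2}.
\]
By \eqref{eq:d0}, we have $1+3/p\le1/s$, and so $\gamma^2=K^{1+3/p-1/s}\le1$.
The first group of nodes of the lower layer consists of $\gamma\psi_1,\dots,\gamma\psi_{m_0}$, with the uniform measure.
The function $\rho\tilde u_\theta$ has weights $m_0\rho c_j/\gamma$ on this group, and their mean square is $O(1)$ by \eqref{eq:amplitude}.
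The eigenvalues of the group vanish for $j>m_0$.
For $j\le m_0$, \eqref{eq:ridge} bounds them by a constant times
\[
\gamma^2j^{-1-3/p}=j^{-1/s}(j/K)^{1/s-1-3/p}\lesssim j^{-1/s}.
\]

\medskip
\noindent{\bf Step 4} (the gates):
Let $J\ge2$ be the smallest power of two with $J^q\ge\rho^{-2r/(1-r)}$, and put $m=(J-1)^q$.
By the choice of $q$ in \eqref{eq:d0},
\begin{equation}\label{eq:J}
m\asymp\rho^{-2r/(1-r)},\qquad\rho^2J^{\max\{4,1/s\}}\lesssim1 .
\end{equation}
Let $H_1,\dots,H_{J-1}\in\{\pm1\}^J$ be the nonconstant rows of the Walsh--Hadamard matrix.
They are orthogonal to each other and to the constant vector.
Let $\chi_i:[0,1]\to[-1,1]$ be the continuous function that equals $H_i(k)$ on $[k/J,(k+\frac12)/J]$ for $k=0,\dots,J-1$, is linear between these intervals, and is constant after the last one.
Then
\[
\chi_i(t)=H_i(0)+\sum_{k=0}^{2J-1}e_{i,k}\Bigl(t-\frac k{2J}\Bigr)_+,\qquad|e_{i,k}|\le4J .
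\]
For each $l=1,\dots,q$, form a group of the $2J$ nodes $\rho J^2(z_l-k/(2J))_+$, with the uniform measure.
Their parameters are bounded, by \eqref{eq:J}.
The function $\rho\chi_i(z_l)$ is represented on this group with weights bounded by $8$ and a bias bounded by $1$.
The eigenvalues of the group vanish for $j>2J$.
For $j\le2J$, Step~2 and \eqref{eq:J} bound them by a constant times
\[
\rho^2J^4j^{-4}\lesssim\rho^2J^{\max\{4,1/s\}}j^{-1/s}\lesssim j^{-1/s}.
\]
The lower layer is the mixture, with equal masses, of these $q$ groups and the group of Step~3.
Mixing changes the norms of the weights by a constant factor.
By Weyl's inequality for a sum of $q+1$ positive operators, the eigenvalues of the layer are $O(j^{-1/s})$.

\medskip
\noindent{\bf Step 5} (the upper layer):
Index the $m$ nodes of the upper layer by $i=(i_1,\dots,i_q)\in\{1,\dots,J-1\}^q$, with the uniform measure.
For $\Theta=(\theta_i)_i\in(\{\pm1\}^K)^m$, define
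\[
G_i(y,z)=\rho\Bigl\{\sum_{l=1}^q\chi_{i_l}(z_l)-q+1+\tilde u_{\theta_i}(y)\Bigr\},\qquad
f_\Theta=\frac1m\sum_i(G_i)_+ .
\]
By Steps~3 and~4, Assumption~\ref{as:1} holds with a constant $R_0$.
Since $\|G_i\|\lesssim\rho$, the upper layer has trace $O(\rho^2)$ and rank at most $m$.
For $j\le m$, \eqref{eq:J} shows that its $j$-th eigenvalue is at most a constant times
\[
\rho^2/j\asymp m^{1-1/r}/j\le j^{-1/r}.
\]
Hence Assumption~\ref{as:3} holds with a constant $a_0$.

Put $\eps_N^2=\rho^2/m$ and $D_N=mK$.
Then $\eps_N\asymp\rho^{1/(1-r)}=N^{-\nu}$, and
\[
D_N\asymp\eps_N^{-2r}\,\eps_N^{-2s(1-r)}=\eps_N^{-2\beta}.
\]
For uniform $\Theta$, the $m$ summands of $f_\Theta$ are independent and have norms $O(\rho/m)$.
This proves \eqref{eq:variance}.

\medskip
\noindent{\bf Step 6} (decoding):
Let $Z$ be uniformly distributed on $\bigl(\bigcup_k[k/J,(k+\frac12)/J]\bigr)^q$, a set of volume $2^{-q}$.
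For $f\in L_2(P)$, define
\[
(\Lambda_if)(y)=\Eb\Bigl[f(y,Z)\prod_{l=1}^q\chi_{i_l}(Z_l)\Bigr].
\]
The products are orthonormal under the law of $Z$, so Bessel's inequality gives
\begin{equation}\label{eq:bessel}
\sum_i\|\Lambda_if\|^2\le2^q\|f\|^2 .
\end{equation}
For fixed $y$, the variable $(G_{i'}(y,Z))_+$ is a multilinear polynomial in the independent uniform signs $\chi_{i'_l}(Z_l)$.
If $i_l\ne i'_l$, then $\chi_{i_l}(Z_l)$ is orthogonal to both $1$ and $\chi_{i'_l}(Z_l)$.
Hence $\Lambda_i(G_{i'})_+=0$ for $i\ne i'$, and
\[
\Lambda_if_\Theta=\frac\rho m\Psi(\tilde u_{\theta_i}),\qquad
\Psi(u)=2^{-q}\sum_{v\in\{\pm1\}^q}v_1\cdots v_q\Bigl(\sum_lv_l-q+1+u\Bigr)_+ .
\]
The function $\Psi$ is $1$-Lipschitz.
For $|u|\le1$, only $v=(1,\dots,1)$ contributes, and $\Psi(u)=2^{-q}(1+u)$.
Put $U_if=2^q(m/\rho)\Lambda_if-1$.
By \eqref{eq:amplitude}, we have $\|U_if_\Theta-u_{\theta_i}\|\le2^q\delta$.
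Applying \eqref{eq:bessel} to $f-f_\Theta$, we obtain
\begin{equation}\label{eq:recover}
\frac1m\sum_i\|U_if-u_{\theta_i}\|^2\le2\cdot8^q\,\frac{\|f-f_\Theta\|^2}{\eps_N^2}+2\cdot4^q\delta^2 .
\end{equation}
Let the $(i,\alpha)$ coordinate of $\dec(f)$ be the sign of $\langle U_if,\varphi_\alpha\rangle$, with the value $+1$ at zero.
If it differs from $\theta_{i,\alpha}$, then $|\langle U_if-u_{\theta_i},\varphi_\alpha\rangle|\ge\|\varphi_\alpha\|^2$.
As the $\varphi_\alpha$ are orthogonal, each such error contributes at least $\|\varphi\|^2/K$ to $\|U_if-u_{\theta_i}\|^2$.
The left side of \eqref{eq:recover} is therefore at least $\|\varphi\|^2\ham(\dec(f),\Theta)$.
By the choice of $\delta$, this proves \eqref{eq:decode}. \qed

\section{Proofs of Lemmas~\ref{lem:round} and~\ref{lem:oracle}}\label{app:standard}

For Lemma~\ref{lem:round}, delete the hidden nodes that have no nonzero outgoing weight, and pad with zeros so that every hidden layer has width $S$.
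By induction, the outputs of the $\ell$-th layer are bounded by $M^\ell$, both before and after rounding.
Let $e_\ell$ be the largest change of an output of that layer.
Then $e_0=0$ and $e_{\ell+1}\le Me_\ell+\delta M^{\ell+1}$, so $e_\ell\le\ell M^\ell\delta$.
A rounded network is specified by $S$ pairs of a position and a value.
There are at most $(L'+1)(S+d+1)^2$ positions and $2W/\delta+1$ values. \qed

\medskip
For Lemma~\ref{lem:oracle}, put $\Delta_\alpha=f_\alpha-f^o$ and
\[
Z_{i,\alpha}=\{Y_i-f_\alpha(X_i)\}^2-\xi_i^2=\Delta_\alpha(X_i)^2-2\xi_i\Delta_\alpha(X_i).
\]
We integrate over $\xi_i$ and use $\kappa\ge8\sigma^2$.
We then use $3\Delta_\alpha^2/(4\kappa)\le3/8$ and the inequality $e^{-x}\le1-2x/3$ on $[0,3/8]$.
This gives
\[
\Eb e^{-Z_{i,\alpha}/\kappa}\le\Eb e^{-3\Delta_\alpha(X_i)^2/(4\kappa)}
\le1-\frac{\|\Delta_\alpha\|^2}{2\kappa}\le e^{-\|\Delta_\alpha\|^2/(2\kappa)} .
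\]
Consequently,
\[
\Eb\sum_\alpha\exp\Bigl\{\frac{n\|\Delta_\alpha\|^2}{2\kappa}-\frac1\kappa\sum_iZ_{i,\alpha}-\pi_\alpha\Bigr\}\le1 .
\]
Keep only the term $\hat\alpha$ and apply Jensen's inequality.
By the definition of $\hat\alpha$, we obtain, for every $\alpha$,
\[
\frac n2\,\Eb\|\Delta_{\hat\alpha}\|^2
\le\Eb\Bigl[\sum_iZ_{i,\hat\alpha}+\kappa\pi_{\hat\alpha}\Bigr]
\le n\|\Delta_\alpha\|^2+\kappa\pi_\alpha ,
\]
which is the assertion. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

The upper bound in (i) follows from Theorem~\ref{thm:upper}.
For the lower bound, let $C$ be the constant in \eqref{eq:decode}, and take the largest $N$ with $C\eps^2\le\eps_N^2/8$.
Such an $N$ exists for small $\eps$, and $\eps_N\asymp\eps$.
If $\|f-f_\Theta\|\le\eps$, then $\ham(\dec(f),\Theta)\le1/4$.
For fixed $f$, Hoeffding's inequality shows that this holds for at most a fraction $e^{-D_N/8}$ of all $\Theta$.
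Every $\eps$-cover therefore has at least $e^{D_N/8}$ elements, and $D_N\asymp\eps^{-2\beta}$.

For (ii), we may assume that $S\le\eps^{-2}$.
Apply Lemma~\ref{lem:round} with $W=\eps^{-k}$ and $\delta=\eps/\{(L'+1)M^{L'+1}\}$.
The rounded networks form a $2\eps$-cover of $\Mcal(P)$, and the logarithm of their number is $O(S\log(1/\eps))$.
The claim follows from (i). \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Upper bound for a known input distribution}

Apply Lemma~\ref{lem:oracle} to the clipped members of $\Ncal_\eps$, with $\pi_\alpha=\log|\Ncal_\eps|$.
By Theorem~\ref{thm:upper}, the risk is $O(\eps^2+\eps^{-2\beta}/n)$.
The choice $\eps^2=n^{-1/(1+\beta)}$ proves (i).

\subsection{Upper bound for the penalized estimator}

By Lemma~\ref{lem:round}, we have $\log|\Fcal_{n,S}|\le C_1S\log n$, where $C_1$ depends only on $L,R$ and $d$.
If $C_0\ge\kappa(C_1+1)$, then the numbers $\pi_{(S,f)}=C_0S\log n/\kappa$ satisfy
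\[
\sum_{S,f}e^{-\pi_{(S,f)}}\le\sum_{S\ge1}n^{-S}\le1 .
\]
Let $\eps^2=(\log n/n)^{1/(1+\beta)}$, and take the network $f^\ast$ of Theorem~\ref{thm:upper}.
It has at most $S\lesssim\eps^{-2\beta}$ nonzero parameters, and $S\le n$ once $n$ exceeds a constant.
By Lemma~\ref{lem:round}, rounding with $\delta=n^{-(L+2)}$ changes it by $O(1/n)$.
After clipping, it belongs to $\Fcal_{n,S}$.
Lemma~\ref{lem:oracle} now gives
\[
\Eb\|\hat f-f^o\|^2\lesssim\eps^2+\frac1{n^2}+\frac{\eps^{-2\beta}\log n}{n}\lesssim\eps^2 .
\]
For bounded $n$, the trivial bound $4R_\infty^2$ suffices.
This proves (ii).

\subsection{Lower bound}

Take the family of Proposition~\ref{prop:family}, and let $f^o=f_\Theta$ with $\Theta$ uniform.
Let $I$ be the mutual information between $\Theta$ and the data.
It is at most the average Kullback--Leibler divergence to the model with regression function $\Eb f_\Theta$.
By \eqref{eq:variance},
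\[
I\le\frac n{2\sigma^2}\Eb\|f_\Theta-\Eb f_\Theta\|^2\le\frac{Cn\eps_N^2}{2\sigma^2}.
\]
For an estimator $\tilde f$, put $e=\Eb\ham(\dec(\tilde f),\Theta)$, and let $\mathsf h$ be the binary entropy function.
Subadditivity of entropy, Fano's inequality for each coordinate, and the concavity of $\mathsf h$ give
\[
I\ge D_N\{\log2-\mathsf h(e)\}.
\]
Take $N=\lceil C_2n^{1/\{2\nu(1+\beta)\}}\rceil$.
Since $D_N/\eps_N^2\asymp N^{2\nu(1+\beta)}$, a large constant $C_2$ ensures that $I<D_N\{\log2-\mathsf h(1/4)\}$.
Hence $e\ge1/4$, and \eqref{eq:decode} yields
\[
\sup_\Theta\Eb\bigl[\|\tilde f-f_\Theta\|^2\bigm|\Theta\bigr]\ge\Eb\|\tilde f-f_\Theta\|^2\ge\frac{\eps_N^2}{8C}\gtrsim n^{-1/(1+\beta)} .
\]
This proves (iii). \qed

\section{Proof of Corollary~\ref{cor:frob}}\label{app:frob}

We use the usual rescaling of ReLU nodes; see \citet{NeyshaburEtAl15} and \citet{Chen24}.

Take a network in $\Wcal(P)$.
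Let $\varrho_{\ell,j}$ be the Euclidean norm of the incoming weights and the bias of the $j$-th node of the $\ell$-th hidden layer.
Nodes with $\varrho_{\ell,j}=0$ output zero and can be deleted.
Put $Q_\ell(j)=\varrho_{\ell,j}^2/R^2$, and give the remaining mass to an extra node with zero parameters.
Let $F_\ell(\cdot,j)$ be the pre-activation of the node divided by $\varrho_{\ell,j}$.
With $\varrho_{L+1,1}=1$, the equations \eqref{eq:model} hold for
\[
h_\ell(i,j)=\frac{R^2W^{(\ell+1)}_{ij}}{\varrho_{\ell+1,i}\,\varrho_{\ell,j}},\qquad
\|h_\ell(i,\cdot)\|_{L_2(Q_\ell)}=\frac{R\,\|W^{(\ell+1)}_{i,:}\|_2}{\varrho_{\ell+1,i}}\le\max\{1,R^2\}.
\]
The first-layer weight vectors and all biases satisfy the same bound.
The kernel of the $\ell$-th layer is $z_\ell(x)^Tz_\ell(x')/R^2$, and its nonzero eigenvalues are those of $\Eb[z_\ell z_\ell^T]/R^2$.
Thus $\Wcal(P)$ is contained in the class $\Mcal(P)$ with constants $\max\{1,R^2\}$ and $a/R^2$.
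This gives the upper bounds.

Conversely, take a member of $\Mcal(P)$ with finitely many nodes and with constants $R/\sqrt2$ and $a$.
Put $z_{\ell,j}=\sqrt{Q_\ell(j)}\,(F_\ell(\cdot,j))_+$ and $Q_{L+1}(1)=1$.
These are the node outputs of the network with parameters
\[
W^{(1)}_{i,:}=\sqrt{Q_1(i)}\,w(i)^T,\qquad
W^{(\ell+1)}_{ij}=\sqrt{Q_{\ell+1}(i)Q_\ell(j)}\,h_\ell(i,j),\qquad
b^{(\ell)}_i=\sqrt{Q_\ell(i)}\,b_\ell(i).
\]
They satisfy $\|W^{(\ell)}\|_F^2+\|b^{(\ell)}\|_2^2\le R^2$, and $\Eb[z_\ell z_\ell^T]$ has the same nonzero eigenvalues as the kernel of the $\ell$-th layer.
Hence the family of Proposition~\ref{prop:family}, constructed for $R/\sqrt2$ and $a$, lies in $\Wcal(P)$.
The lower bounds use only this family, so they also hold for $\Wcal(P)$. \qed

\end{document}
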